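# How Often Is a Quantile of Folds Pessimistic? Exact Coverage Laws for Offline Reinforcement Learning with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to make offline reinforcement learning (RL) pessimistic is to fit a Q-function on each of $K$ data folds and take a low quantile. We determine how often this gives a lower bound when rewards have only a finite $(1+\alpha)$-th moment, $\alpha<1$. No bound with root-$n$ width under light tails stays valid at all large sample sizes, so we average coverage over the sample size on a logarithmic scale. The minimum of $K$ randomly cut folds has worst-case coverage exactly $(1-2^{-K})\frac{2\alpha}{1+\alpha}$, and no method with the same level and rate under light tails does better. With many folds, the $q$-quantile keeps positive worst-case coverage if and only if $q<\frac{\alpha}{1+\alpha}$. Simultaneously over a $d$-dimensional linear class, the minimum has coverage $(1-d\frac{1-\alpha}{1+\alpha})_+$. A pooled penalty removes this dependence on $d$ and attains the optimal trade-off between width and coverage. The key tool is a distribution-free inequality: at a geometric sample size, the sample mean errs on each side with probability at least its local rate of convergence.

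## 1 INTRODUCTION

Offline RL evaluates and optimizes policies from logged data. Since mistakes cannot be corrected by interaction, both tasks call for lower bounds on values. In off-policy evaluation (OPE), a lower bound certifies a policy before deployment. In offline policy optimization (OPO), it keeps the learner away from actions that look good by chance (Jin et al., 2021).

Zhu et al. (2024) proposed such bounds for heavy-tailed rewards. Their `ROAM` and `ROOM` frameworks fit a Q-function on each of $K$ folds. The median of the fits is a robust estimate, and a lower quantile serves as a pessimistic one. The recipe needs neither a variance nor a bound on any moment.

It does need a fold to have a fair chance of underestimating, and heavy tails can take that chance away. Consider a bandit arm that suffers a large loss once in $M$ pulls. Folds much smaller than $M$ typically all miss the loss. They agree with each other, and they are all too high. A law with a sequence of ever rarer losses repeats this at arbitrarily large sample sizes.

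A moment condition limits how large these losses can be. We therefore ask: *under a finite $(1+\alpha)$-th moment alone, for what share of sample sizes must a quantile of folds be pessimistic, and can any other method do better?*

### 1.1 Contribution

First, for OPE we compute the exact worst-case coverage of every order statistic of randomly cut folds (Theorem 2). The critical quantile level is $\alpha/(1+\alpha)$, the exponent in the convergence rate of the mean. An inequality valid for every integrable law explains why the two numbers agree (Theorem 1).

Second, we show that the minimum over folds is optimal among all methods, including the constant, for all $\alpha$ at once (Theorem 3).

Third, for OPO we find a critical feature dimension $(1+\alpha)/(1-\alpha)$. Above it, every fold can overestimate some action with probability tending to one (Theorem 4). Sharing one scale estimate among all state-action pairs repairs this optimally (Theorem 5).

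## 2 RELATED WORKS

**Quantiles of ensembles in RL.** An et al. (2021) use the minimum of a Q-ensemble for pessimism. Theorem 3 of Zhu et al. (2024) asserts that the $q$-quantile of folds lies below $Q^*$ with probability at least $1-\exp\{-2K(2q-1)^2\}$. Its proof applies Hoeffding's inequality to an upper-tail event whose threshold is below the mean, and Section 5 gives a counterexample. Cassel and Rosenberg (2026) obtain valid bounds from quantiles of shrunken fold means. They allow heavy tails but require nonnegative observations, which rules out an unbounded tail on the harmful side.

**Confidence bounds from batches.** Devroye et al. (2016) assume that block means fall on each side of the mean with probability at least $1/3$. The HulC (Kuchibhotla et al., 2024) uses the extremes of batch estimates and needs their median bias to stay away from $1/2$. Subsampling for heavy-tailed means assumes a stable domain of attraction (Romano and Wolf, 1999). Hammouda et al. (2026) give optimal intervals under a known lower bound on an effective sample size. Uniform coverage requires some such condition (Bahadur and Savage, 1956). We assume none of them and determine what remains true.

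**Signs of random walks.** For a centered walk $U_n$ with finite positive variance, $\sum_n n^{-1}|\mathbb P(U_n<0)-1/2|<\infty$ (Rosén, 1962). Without a variance, $\mathbb P(U_n<0)$ can vanish along subsequences; see Kesten and Maller (1994). Our proof of Theorem 1 starts from Kac's formula for the expected maximum. To our knowledge, the inequality itself and the coverage laws are new.

## 3 PRELIMINARIES

**Markov decision process.** Consider an MDP with discount $\gamma\in[0,1)$, a policy $\pi$ with Q-function $Q^\pi$, and a dataset $\mathcal D$ of $n$ tuples $(S,A,R,S')$. Fix bounded features $\phi(s,a)\in\mathbb R^d$. Write $\phi=\phi(S,A)$ and $\phi'=\sum_a\pi(a|S')\phi(S',a)$. With $\mathbb E_{\mathcal D}$ the empirical average, the least-squares temporal difference (LSTD) estimate is
$$\widehat\theta=\{\mathbb E_{\mathcal D}\,\phi(\phi-\gamma\phi')^\top\}^{-1}\mathbb E_{\mathcal D}\,\phi R,$$
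set to zero if the matrix is singular.

Our hard instances are *$d$-armed bandits*. One state has $d$ actions, logged uniformly, with indicator features. Each leads to a terminal state with zero features and rewards. Here LSTD, LSTD-Q and fitted Q-iteration all return the sample mean of each arm.

**Problem formulation.** Let $c_n$ be the probability that a bound computed from $n$ tuples is valid.

**Definition 1 (Long-run coverage).**
$$\mathrm{LC}=\liminf_{M\to\infty}\frac1{\log M}\sum_{n\le M}\frac{c_n}{n}=\liminf_{T\to\infty}\frac1T\int_0^T c_{\lfloor e^t\rfloor}\,dt .$$

Every order of magnitude of $n$ thus receives equal weight. If $c_n$ converges, $\mathrm{LC}$ is the usual asymptotic coverage. The remark after Theorem 3 explains why this weighting is the informative one.

**Two classical facts.** Throughout, $\alpha\in(0,1)$ and
$$p=1+\alpha,\qquad \beta=\frac{\alpha}{1+\alpha},\qquad 1-2\beta=\frac{1-\alpha}{1+\alpha}.$$

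**Proposition 1.** *Let $U_k=X_1+\dots+X_k$ have i.i.d. centered real steps, with $U_0=0$.*

1. *(von Bahr and Esseen, 1965) $\mathbb E|U_k|^p\le2k\,\mathbb E|X|^p$. Hence $\mathbb E|U_k/k|\le2\|X\|_p\,k^{-\beta}$.*
2. *(Kac, 1954; Spitzer, 1956) $\mathbb E\max_{0\le k\le n}U_k=\sum_{k=1}^n\mathbb E U_k^+/k$.*

## 4 FOLD-BASED PESSIMISM

### 4.1 Quantiles of Folds for OPE

We consider two ways to partition $\mathcal D$. *Equal folds* have size $\lfloor n/K\rfloor$. *Random cuts* split the data sequence at $K-1$ of its $n-1$ gaps, chosen uniformly without replacement. For fixed $K$, both schemes give $n/|\mathcal D_k|=O_P(1)$, so they have the same convergence rates in $n$.

**Algorithm 1** (Quantile of folds, after Zhu et al., 2024).

1. Partition $\mathcal D$ into $\mathcal D_1,\dots,\mathcal D_K$.
2. Compute the LSTD estimate $\widehat\theta_k$ on $\mathcal D_k$, and let $\widehat Q_k(s,a)=\phi(s,a)^\top\widehat\theta_k$.
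3. For a target vector $c\ne0$, return $\widehat J_{(j)}$, the $j$-th smallest of $c^\top\widehat\theta_1,\dots,c^\top\widehat\theta_K$.

Taking $c=\phi(s,a)$ targets a Q-value. Averaging $\phi$ over the initial state and $\pi$ targets the policy value. The $q$-quantile corresponds to $j=\max(1,\lceil qK\rceil)$.

### 4.2 Simultaneous Pessimism for OPO

An optimizer picks the action with the largest lower bound, so the bounds should hold at all state-action pairs together. We study $\min_k\widehat Q_k$, the most cautious quantile, and the following alternative.

**Algorithm 2** (Pooled penalty with exponent $w\in(0,1/2)$).

1. Compute $\widehat Q_1,\dots,\widehat Q_K$ as above, and let $\widehat Q$ be their pointwise median.
2. Set $\widehat\sigma^2=\operatorname{Median}_k\mathbb E_{\mathcal D_k}(1+R^2)$ and $\widehat\Lambda=\mathbb E_{\mathcal D}\,\phi\phi^\top+I/n$.
3. Return $\widehat Q-\Gamma$, where $\Gamma(s,a)=\widehat\sigma\,n^{-w}\{\phi(s,a)^\top\widehat\Lambda^{-1}\phi(s,a)\}^{1/2}$.

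The population counterpart of $\widehat\sigma^2$ may be infinite. For one arm, this is essentially the interval of Hammouda et al. (2026) with effective sample size $n^{2w}$. Our contribution is its analysis without their distributional condition.

## 5 THEORY

Let $\varepsilon=R+\gamma\phi'^\top\theta^*-\phi^\top\theta^*$, with $\theta^*$ as below. A *problem* is an instance satisfying the following assumptions.

**Assumption 1** (Independence). The tuples in $\mathcal D$ are i.i.d.

**Assumption 2** (Heavy tails). $\mathbb E|R|^{1+\alpha}<\infty$.

**Assumption 3** (Realizability). $Q^\pi(s,a)=\phi(s,a)^\top\theta^*$ for some $\theta^*$.

**Assumption 4** (Invertibility). $\Sigma=\mathbb E\,\phi(\phi-\gamma\phi')^\top$ is invertible.

**Assumption 5** (Noise). For every $v\ne0$, $\mathbb P(v^\top\phi\,\varepsilon\ne0)>0$.

Assumptions 1–4 are those of Zhu et al. (2024), with invertibility in place of their eigenvalue condition. Assumption 5 excludes noiseless directions. For OPO we take $\pi=\pi^*$. The results then apply to any base algorithm that agrees with LSTD for $\pi^*$ with probability tending to one. An example is a consistent LSTD-Q fixed point under a uniform action gap, whose greedy policy is $\pi^*$ with probability tending to one.

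We begin with the underlying inequality. A variable $N$ is *geometric with mean $m\ge1$* if $\mathbb P(N=k)=m^{-1}(1-m^{-1})^{k-1}$ for $k\ge1$.

**Theorem 1.** *Let $\bar X_N$ be the average of $N$ i.i.d. draws from a nondegenerate law with finite mean $\mu$, where $N$ is independent and geometric with mean $m$. Let $\mathcal E(m)=\mathbb E|\bar X_N-\mu|$. For all $m>1$,*
$$\min\{\mathbb P(\bar X_N<\mu),\ \mathbb P(\bar X_N>\mu)\}\ \ge\ -\frac{d\log\mathcal E(m)}{d\log m}.$$

Folds can therefore agree on the sign of their error only while the learning curve is nearly flat. The local rate on the right never exceeds $1/2$, and Assumption 2 forces its long-run average to be at least $\beta$. So the curve can be flat on at most a fraction $1-2\beta$ of the scales.

To turn this into an exact statement, let $G(u)=\mathbb P\{\mathrm{Bin}(K,u)\ge j\}$. Let $\breve G$ be the greatest convex minorant of $G$ on $[0,1/2]$.

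**Theorem 2.** *Consider the event $\widehat J_{(j)}\le c^\top\theta^*$, and take infima over all problems and all $c\ne0$.*

1. *With random cuts, $\inf\mathrm{LC}=\breve G(\beta)$ for all $1\le j\le K$. For the minimum, $j=1$, this is*
$$\inf\mathrm{LC}=(1-2^{-K})\,\frac{2\alpha}{1+\alpha}.$$
2. *If $K\to\infty$ and $j/K\to q\in[0,1/2)$, this infimum tends to $\dfrac{(\beta-q)_+}{1/2-q}$.*
3. *With equal folds, $\inf\mathrm{LC}\le\breve G(\beta)$, and in the same limit $\liminf_K\inf\mathrm{LC}\ge\dfrac{(\beta-q)_+}{1-q}$.*

Under either scheme the critical level is $q=\beta$. Above it, more folds can hurt. If $-R$ is Pareto with index $1/(1-b)$ and $\beta<b<q<1/2$, the coverage converges to $G(b)\le e^{-2K(q-b)^2}$.

The lower bound also has a finite-sample form. For one arm, random cuts, $j=1$ and $X=R-\mathbb ER$, every integer $M\ge K$ satisfies
$$\sum_{n=K}^M\frac{c_n}{n}\ \ge\ 2\beta(1-2^{-K})\log M-2\log\frac{4\|X\|_p}{\|X\|_1}-\log(eK).\tag{1}$$

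The next theorem applies to every method.

**Theorem 3.** *Let $w\in(0,1/2]$ and $\delta\in[0,1)$. Let $L_n$ be any, possibly randomized, lower bound for the mean $\mu$ of a single arm. Suppose that under every nondegenerate, finitely supported reward law,*
$$(\mu-L_n)_+=O_P(n^{-w})\qquad\text{and}\qquad\limsup_n\mathbb P(L_n\le\mu)\le1-\delta .$$
*Then some reward law satisfying Assumption 2 gives $\mathrm{LC}\le(1-\delta)\min(1,\beta/w)$.*

By the central limit theorem, the minimum over folds meets these conditions with $w=1/2$ and $\delta=2^{-K}$. With random cuts it attains the bound, without using $\alpha$. Conservative methods correspond to $\delta=0$, and at root-$n$ width they can gain at most $2^{-K}$.

When $w>\beta$, the law in the proof has vanishing coverage on intervals $[o(M_i),M_i]$. The lower limit of $c_n$ is then zero. So is the lower limit of every average with weights $n^{\rho-1}$, $\rho>0$, including the ordinary average. Among power weights with infinite sum, only $1/n$ gives a nonzero answer.

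We now turn to OPO.

**Theorem 4.** *Under either partition scheme, consider the event that $\min_k\widehat Q_k(s,a)\le Q^\pi(s,a)$ for all $(s,a)$. With the infimum over problems of dimension $d$,*
$$\lim_{K\to\infty}\inf\mathrm{LC}=\Big(1-d\,\frac{1-\alpha}{1+\alpha}\Big)_+ .$$
*If $d>\frac{1+\alpha}{1-\alpha}$, there is a $d$-armed bandit problem in which, for every fixed $K$, the probability of this event tends to zero.*

The last statement involves no averaging. The arms take turns hiding their losses, so that some arm is always overestimated. For $\alpha<1/3$, two arms suffice.

Maximization can concentrate this failure at one pair. Center the arms, and add a logged pair with zero reward that leads to the bandit state, with $\gamma>0$. Its optimal Q-value is zero. Each tabular fold estimate is $\gamma$ times the largest sample mean of an arm, so all $K$ estimates are positive with probability tending to one. This contradicts Theorem 3 of Zhu et al. (2024) for every $K$ and $q<1/2$.

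Pooling removes the effect of dimension.

**Theorem 5.** *For every problem, every $K\ge1$, every $w\in(0,1/2)$ and either partition scheme, the event that $|\widehat Q-Q^\pi|\le\Gamma$ at all $(s,a)$ has*
$$\mathrm{LC}\ \ge\ \min(1,\beta/w).$$

Under bounded rewards $\Gamma=O_P(n^{-w})$. Theorem 3 with $\delta=0$ shows that this coverage cannot be improved at that width, even for one arm. When $\pi=\pi^*$ and the event holds, the policy $\widehat\pi$ greedy for $\widehat Q-\Gamma$ satisfies $V^*(s)-Q^*(s,\widehat\pi(s))\le2\Gamma(s,\pi^*(s))$.

## 6 NUMERICAL ILLUSTRATION

The table evaluates the formulas above and involves no simulation. Zhu et al. (2024) use $K=5$ and recommend $q\in[0.1,0.4]$. Their experiments add symmetric noise, whereas our worst cases are skewed. Coverage entries are worst-case long-run values with random cuts.

| | $\alpha=0.25$ | $\alpha=0.5$ | $\alpha=0.8$ |
|---|---|---|---|
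| Critical quantile $\beta$ | 0.200 | 0.333 | 0.444 |
| Coverage, minimum of 5 folds | 0.388 | 0.646 | 0.861 |
| Coverage, $q=0.1$, $K\to\infty$ | 0.250 | 0.583 | 0.861 |
| Coverage, $q=0.4$, $K\to\infty$ | 0 | 0 | 0.444 |
| Smallest $d>\frac{1+\alpha}{1-\alpha}$ | 2 | 4 | 10 |
| Simultaneous coverage, pooled, $w=0.4$ | 0.500 | 0.833 | 1 |

## 7 CONCLUSIONS AND FUTURE WORKS

Under a moment condition alone, fold-based pessimism holds for an exactly computable share of sample sizes. The minimum is optimal for a single value, and a pooled scale is optimal for many. These guarantees are averages over $n$ and do not certify a particular dataset. We have not determined the exact constant for equal folds at fixed $K$, or the analogue of Theorem 4 for $q>0$. Dependent transitions are another natural extension.

## References

An, G., Moon, S., Kim, J.-H. and Song, H. O. (2021). Uncertainty-based offline reinforcement learning with diversified Q-ensemble. *NeurIPS*.

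Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Cassel, A. and Rosenberg, A. (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* 9.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

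Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21.

Kesten, H. and Maller, R. A. (1994). Infinite limits and infinite limit points of random walks and trimmed sums. *Ann. Probab.* 22.

Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* 50.

Rosén, B. (1962). On the asymptotic distribution of sums of independent identically distributed random variables. *Ark. Mat.* 4.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

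Zhu, J., Wan, R., Qi, Z., Luo, S. and Shi, C. (2024). Robust offline reinforcement learning with heavy-tailed rewards. *AISTATS*. arXiv:2310.18715.

---

# Supplementary Materials

## A1 THEORETICAL PROOF

Constants $C$ may change from line to line. They may depend on the problem unless stated otherwise. For a set of reals, $|\cdot|$ is Lebesgue measure.

### A1.1 Proof of Theorem 1

Take $\mu=0$. Let $U_k$ be the partial sums, $U_k^*=\max_{0\le i\le k}U_i$, $e_k=\mathbb E|U_k|/k$ and $u_k=\mathbb P(U_k<0)$, so that $u_0=0$. On every path,
$$\sum_{k=1}^n(U_k^*-U_{k-1}^*)\,\mathbf 1\{U_k\le U_n\}\le U_n^+ .$$
Indeed, a nonzero term has $U_k^*=U_k\le U_n$. The corresponding intervals $(U_{k-1}^*,U_k^*]$ are thus disjoint subsets of $(0,U_n^+]$.

The two factors in each term are independent. By Proposition 1(2), the first has mean $\mathbb EU_k^+/k=e_k/2$. Taking expectations gives
$$\sum_{k=1}^ne_k(1-u_{n-k})\le ne_n .\tag{2}$$

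Put $z=1-1/m$, $H(z)=\sum_{k\ge1}e_kz^k$ and $u(m)=\mathbb P(U_N<0)=\frac{1-z}{z}\sum_ku_kz^k$. These series converge since their coefficients are bounded. Multiplying (2) by $z^n$ and summing,
$$H(z)\,\frac{1-z\,u(m)}{1-z}\le zH'(z).$$
Since $\mathcal E(m)=(1-z)H(z)/z$ and $d/d\log m=(1-z)\,d/dz$,
$$\frac{d\log\mathcal E}{d\log m}=(1-z)\frac{H'(z)}{H(z)}-\frac1z\ \ge\ -u(m).$$
The same argument for $-X$ gives the other side. ∎

### A1.2 Two Lemmas

From now on let $X=\Sigma^{-1}\phi\,\varepsilon$, with partial sums $U_m\in\mathbb R^d$. The Bellman equation gives $\mathbb EX=0$, and $\|X\|\le C(1+|R|)$. Let $\widehat\theta^{(m)}$ be the LSTD estimate from $m$ tuples.

**Lemma 1.** *As $m\to\infty$, $\mathbb P(\|\widehat\theta^{(m)}-\theta^*\|\le2\|U_m\|/m)\to1$ and*
$$\sup_{\|v\|=1}\big|\mathbb P\{v^\top(\widehat\theta^{(m)}-\theta^*)\le0\}-\mathbb P(v^\top U_m<0)\big|\to0 .$$

*Proof.* The empirical matrix satisfies $\widehat\Sigma=\Sigma+O_P(m^{-1/2})$, since the features are bounded. When it is invertible, $m(\widehat\theta^{(m)}-\theta^*)=\widehat\Sigma^{-1}\Sigma U_m$. This proves the first claim. As $U_m=o_P(m)$, it also gives
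$$m(\widehat\theta^{(m)}-\theta^*)=U_m+o_P(\sqrt m).$$

Let $X'$ be an independent copy of $X$. The inequality of Esseen (1968) states that
$$\sup_x\mathbb P(x\le v^\top U_m\le x+1)\le C\big[m\,\mathbb E\min\{(v^\top(X-X'))^2,1\}\big]^{-1/2}.$$
The expectation is continuous in $v$, and positive by Assumption 5. It is therefore bounded below on the unit sphere. So $\sup_v\mathbb P(|v^\top U_m|\le\epsilon\sqrt m)\le C(\epsilon+m^{-1/2})$ for every $\epsilon>0$, and the second claim follows. ∎

Let $N_1,\dots,N_K$ be independent and geometric with mean $m$. Given that their sum is $n$, they are uniform over the compositions of $n$ into $K$ positive parts. This is the law of the random cuts. Hence, if an event has probability $c_n$ under random cuts, it has probability $\bar c(m)=\mathbb E\,c_{N_1+\dots+N_K}$ under independent geometric folds.

**Lemma 2.** *For any sequence $c_n\in[0,1]$ and integer $M\ge K$,*
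$$\Big|\sum_{n=K}^M\frac{c_n}n-\int_1^M\bar c(m)\frac{dm}m\Big|\le\log(eK).$$

*Proof.* Substituting $x=1/m$, the integral equals $\sum_{n\ge K}\omega_nc_n$, where
$$\omega_n=\binom{n-1}{K-1}\int_{1/M}^1x^{K-1}(1-x)^{n-K}dx=\frac1n\,\mathbb P\{\mathrm{Bin}(n,1/M)<K\}.$$
By Markov's inequality, $0\le1/n-\omega_n\le1/M$. So $\sum_{n=K}^M(1/n-\omega_n)\le1$. Since $\sum_n\omega_n=\log M$ and $\sum_{n=K}^M1/n\ge\log(M/K)$, we also get $\sum_{n>M}\omega_n\le1+\log K$. These two sums bound the difference from above and below. ∎

### A1.3 Proof of Theorem 2

**Lower bound.** Apply Theorem 1 to $c^\top X$. Let $u(m)=\mathbb P(c^\top U_N<0)$ and $\eta(m)=\min\{u(m),1/2\}$. The two probabilities in Theorem 1 sum to at most one, so $-d\log\mathcal E/d\log m\le\eta(m)$.

When $N$ has mean $M$, we have $\mathbb P(N\le x)\le x/M$, and so $\mathbb EN^{-\beta}\le M^{-\beta}/(1-\beta)\le2M^{-\beta}$. Proposition 1(1) gives $\mathcal E(M)\le4\|c^\top X\|_pM^{-\beta}$. Therefore
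$$\int_1^M\eta(m)\frac{dm}m\ \ge\ \log\frac{\mathcal E(1)}{\mathcal E(M)}\ \ge\ \beta\log M-\log\frac{4\|c^\top X\|_p}{\|c^\top X\|_1}.\tag{3}$$

Geometric folds are i.i.d., so Lemma 1 yields
$$\bar c(m)=G(u(m))+o(1)\ge\breve G(\eta(m))+o(1).$$
The function $\breve G$ is convex, nondecreasing and continuous at $\beta$. Jensen's inequality, (3) and Lemma 2 give $\mathrm{LC}\ge\breve G(\beta)$.

For $j=1$, $G(u)=1-(1-u)^K$ is concave, so $\breve G(u)=2(1-2^{-K})u$. For one arm, $\bar c(m)\ge G(u(m))$ holds with no error term, which proves (1).

**Upper bound.** The value $\breve G(\beta)$ is attained by a chord of $G$ over $[0,1/2]$, possibly a degenerate one. Move both endpoints slightly toward a point of $(\beta,1/2)$. For any $\epsilon>0$, this gives $0<b_0\le b_1<1/2$ and $\lambda\in[0,1]$ with
$$b:=\lambda b_0+(1-\lambda)b_1>\beta,\qquad\lambda G(b_0)+(1-\lambda)G(b_1)\le\breve G(\beta)+\epsilon .$$
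Set $g(t)=b_0$ if the fractional part of $\sqrt t$ is below $\lambda$, and $g(t)=b_1$ otherwise. Then $\int_0^tg=bt+O(\sqrt t)$. Let
$$y(t)=\exp\Big(t-\int_0^tg\Big).$$
Take one arm with reward $-Y$, where $Y=y(\tau)$ and $\tau$ is standard exponential. Since $pb>p-1$,
$$\mathbb EY^p=\int_0^\infty\exp\Big\{(p-1)t-p\int_0^tg\Big\}dt<\infty .$$

Suppose $t=\log m\to\infty$ along a sequence on which $g$ equals a fixed $b_*\in\{b_0,b_1\}$ on neighborhoods of $t$ whose radius tends to infinity. We claim that
$$\mathbb P(\bar Y_m\ge\mathbb EY)\to b_* .\tag{4}$$
Let $\psi(x)=e^{\mathrm ix}-1-\mathrm ix$, so that $|\psi(x)|\le\min(2|x|,x^2)$. For real $\xi$,
$$m\,\mathbb E\,\psi\Big(\frac{\xi Y}{y(t)}\Big)=\int_{-t}^\infty\psi\Big(\xi\frac{y(t+x)}{y(t)}\Big)e^{-x}dx\ \longrightarrow\ \int_{\mathbb R}\psi\big(\xi e^{(1-b_*)x}\big)e^{-x}dx .$$
Dominated convergence applies because the integrand is at most $2|\xi|e^{-b_0x}$ in modulus for $x\ge0$, and at most $\xi^2e^{(1-2b_1)x}$ for $x\le0$. Also $m\{\mathbb EY/y(t)\}^2\le Ce^{(2b_1-1)t}\to0$.

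The displayed limit is therefore the limit of the log characteristic function of $m(\bar Y_m-\mathbb EY)/y(t)$. It belongs to a centered stable law with index $\iota=1/(1-b_*)\in(1,2)$ and no negative jumps. Such a law is continuous and is positive with probability $1-1/\iota=b_*$ (Bertoin, 1996, Chapter VIII). This proves (4).

Under either scheme, $\log|\mathcal D_k|=\log n+O_P(1)$, and the folds are independent given their sizes. So $c_n-G(g(\log n))\to0$ along those $n$ for which $t=\log n$ is at least $t^{1/4}$ away from every jump of $g$. The remaining $t$ have density zero. Hence $\mathrm{LC}=\lambda G(b_0)+(1-\lambda)G(b_1)$. This proves part 1 and the upper bound in part 3.

**Many folds.** For $q<q'<1/2$ we have $G(q')\to1$. The convex function $G(q')(u-q')_+/(1/2-q')$ lies below $G$ on $[0,1/2]$, and hence below $\breve G$.

Conversely, take $0\le q''<q$, or $q''=0$ if $q=0$. Then $G(q'')\to0$. Monotonicity and the chord over $[q'',1/2]$ give
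$$\breve G(\beta)\le G(q'')+\frac{(\beta-q'')_+}{1/2-q''}.$$
Letting $q',q''\to q$ proves part 2.

For equal folds, let $u_m=\mathbb P(c^\top U_m<0)$. By (3) and Lemma 2 with $K=1$, the lower logarithmic average of $u_m$ is at least $\beta$. The same holds for $u_{\lfloor n/K\rfloor}$. By Lemma 1, $c_n=G(u_{\lfloor n/K\rfloor})+o(1)$. On $[0,1]$ we have $G(u)\ge G(q')(u-q')_+/(1-q')$. Jensen's inequality, followed by $K\to\infty$ and $q'\downarrow q$, completes part 3. ∎

### A1.4 Proof of Theorem 3

We iterate the rare-atom construction of Bahadur and Savage (1956). Let $B_0,B_1,\dots$ be independent Bernoulli variables with $\mathbb EB_0=1/2$ and $\mathbb EB_i=2^{-i}/M_i$. The increasing integers $M_i$ will be chosen inductively. Define
$$R^{(i)}=B_0-\sum_{l=1}^iM_l^{1/p}B_l,\qquad R=\lim_iR^{(i)} .$$
As $\|M_l^{1/p}B_l\|_p=2^{-l/p}$ is summable, $R$ satisfies Assumption 2. With $\mu_i=\mathbb ER^{(i)}$, its mean obeys $\mu\le\mu_{i-1}-2^{-i}M_i^{-\beta}$.

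For $n\le M_i$, coupled samples from $R$ and $R^{(i-1)}$ differ with probability at most $2^{1-i}$. Writing $\mathbb P_{i-1}$ for sampling from $R^{(i-1)}$,
$$c_n\le2^{1-i}+\mathbb P_{i-1}\big(L_n\le\mu_{i-1}-2^{-i}M_i^{-\beta}\big).$$

The law of $R^{(i-1)}$ is nondegenerate and finitely supported. So there are $n_i$ and $C_i\ge1$, not depending on $M_i$, such that for $n\ge n_i$,
$$\mathbb P_{i-1}(L_n\le\mu_{i-1})\le1-\delta+2^{-i},\qquad\mathbb P_{i-1}(L_n\le\mu_{i-1}-C_in^{-w})\le2^{-i}.$$
For $n_i\le n\le M_i$, it follows that $c_n\le1-\delta+3\cdot2^{-i}$. If also $n\ge(2^iC_i)^{1/w}M_i^{\beta/w}$, then $c_n\le3\cdot2^{-i}$. Thus
$$\sum_{n\le M_i}\frac{c_n}n\le\big\{(1-\delta)\min(1,\beta/w)+3\cdot2^{-i}\big\}\log M_i+C_i',$$
where $C_i'$ does not depend on $M_i$. Choosing $\log M_i\ge iC_i'$ proves the theorem.

If $w>\beta$, we may also require $\max\{n_i,(2^iC_i)^{1/w}M_i^{\beta/w}\}\le M_i/i$. This justifies the remark after the theorem. ∎

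### A1.5 Proof of Theorem 4

**Lower bound.** Fix an integer $L\ge2$. Call a size $m$ *bad* if $\mathbb P(v^\top U_m<0)\le1/L$ for some unit $v$. The direction may change with $m$, so we track a volume.

By Assumption 5, $h_m(v)=\mathbb E|v^\top U_m|/\sqrt m$ is a norm. Let $\mathcal Z_m$ be the symmetric convex body with support function $h_m$. We need three facts.

*(a) For $m'\ge m$, $h_{m'}\ge h_m/4$.* Let $l=\lfloor m'/m\rfloor\ge m'/(2m)$, and split $v^\top U_{lm}$ into $l$ block sums $V_i$ of length $m$. By Jensen's inequality, symmetrization and Khintchine's inequality with constant $1/\sqrt2$,
$$\mathbb E|v^\top U_{m'}|\ge\mathbb E\Big|\sum_iV_i\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_iV_i^2\Big)^{1/2}\ge\frac{\sqrt l}{2\sqrt2}\,\mathbb E|V_1| .$$

*(b) If $m$ is bad in direction $v$ and $m'\ge Lm$, then $h_{m'}(v)\ge\sqrt L\,h_m(v)/(4e)$.* Restricting to the event that all $L$ block sums are nonnegative,
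$$\mathbb E(v^\top U_{Lm})^+\ge L(1-1/L)^{L-1}\,\mathbb EV_1^+\ge(L/e)\,\mathbb EV_1^+ .$$
Both sums are centered, so $h_{Lm}(v)\ge\sqrt L\,h_m(v)/e$. Now apply (a).

*(c) If $\mathcal Z\subset\mathcal Z'$ are symmetric convex bodies whose support functions satisfy $h'(v)\ge\lambda h(v)$ for a unit $v$, then $\operatorname{vol}\mathcal Z'\ge(\lambda/d)\operatorname{vol}\mathcal Z$.* Let $A_0$ be the $(d-1)$-volume of $\mathcal Z\cap v^\perp$, equal to one if $d=1$. By Brunn's theorem this is the largest parallel section, so $\operatorname{vol}\mathcal Z\le2h(v)A_0$. The body $\mathcal Z'$ contains two opposite cones of height $h'(v)$ over this section, so $\operatorname{vol}\mathcal Z'\ge2h'(v)A_0/d$.

Put $r=\log L$ and $f(t)=\log\operatorname{vol}\mathcal Z_{\lfloor e^t\rfloor}$. Note that $\lfloor e^{t+r}\rfloor\ge L\lfloor e^t\rfloor$. Applying (a)–(c) with $\mathcal Z=\frac14\mathcal Z_{\lfloor e^t\rfloor}$ gives
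$$f(t+r)-f(t)\ge\frac r2\,\mathbf 1\{\lfloor e^t\rfloor\text{ is bad}\}-C_d,\qquad C_d=d\log4+\log(ed).$$
Proposition 1(1) gives $f(t)\le d(1/2-\beta)t+C$. Integrate the last display over $[0,T]$. The left side becomes
$$\int_T^{T+r}f-\int_0^rf\le rd(1/2-\beta)T+O(1).$$
Hence the bad sizes have upper logarithmic density at most
$$d(1-2\beta)+2C_d/\log L .\tag{5}$$

Call $m$ *good* if $\mathbb P\{v^\top(\widehat\theta^{(m)}-\theta^*)\le0\}\ge1/(2L)$ for all $v$. By Lemma 1, every large size that is not bad is good.

Condition on the fold sizes, and suppose that $k\ge1$ of them are good. For $k$ independent points in $\mathbb R^d$, consider the largest difference, over halfspaces, between the empirical frequency and its expectation. Its mean is at most $C_0\sqrt{d/k}$ for an absolute constant $C_0$ (Devroye and Lugosi, 2001, Chapter 3; the symmetrization proof needs only independence).

If the event of the theorem fails, some halfspace $\{\theta:v^\top(\theta-\theta^*)\le0\}$ contains no fold estimate. The difference for the good folds is then at least $1/(2L)$. By Markov's inequality, the conditional coverage is at least
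$$\big(1-2C_0L\sqrt{d/k}\big)_+\ \ge\ \frac kK-2C_0L\sqrt{d/K}.$$
The final bound also holds when $k=0$.

The lower logarithmic average of $\mathbb E(k/K)=\mathbb P(|\mathcal D_1|\text{ is good})$ equals the lower logarithmic density of the good sizes. This is immediate for equal folds. For random cuts it follows from Lemma 2, used once with $K$ folds and once with one fold. By (5), every problem of dimension $d$ therefore has
$$\mathrm{LC}\ge1-d(1-2\beta)-\frac{2C_d}{\log L}-2C_0L\sqrt{d/K}.$$
Let $K\to\infty$ and then $L\to\infty$.

**Upper bound.** Fix $b\in(\beta,1/2)$ and a small $\epsilon>0$. For arm $\ell\in\{1,\dots,d\}$ and $i\ge1$, put $x_i=i+\ell/d$ and $t_i=x_i^2$. The arm has reward $-Y$, where $Y=e^{(1-b)t_i}$ with probability $e^{-t_i}$, and $Y=0$ otherwise. Since $p(1-b)<1$, we have $\mathbb EY^p<\infty$.

Consider $m$ draws from this arm, with
$$x_i+2b+\epsilon\le\sqrt{\log m}\le x_i+1-\epsilon,\qquad i\to\infty .$$
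Let $Y'=Y\mathbf 1\{Y\le e^{(1-b)t_i}\}$. The probability that some draw has $Y\ne Y'$ is at most $Cme^{-t_{i+1}}\le Ce^{-2\epsilon x_i}$. Moreover,
$$\mathbb EY-\mathbb EY'\ge e^{-bt_{i+1}},\qquad\mathbb EY'^2\le Ce^{(1-2b)t_i}.$$
Chebyshev's inequality gives
$$\mathbb P(\bar Y_m'\ge\mathbb EY)\le C\exp\{t_i+2b(t_{i+1}-t_i)-\log m\}\le Ce^{-2\epsilon x_i}.$$
So the sample mean strictly overestimates the arm with probability tending to one.

In every fold, the number of draws of each arm has logarithm $\log n+O_P(1)$. Hence $c_n\to0$ along those $n$ for which $\sqrt{\log n}$ lies, modulo one, in
$$\bigcup_{\ell=1}^d\Big[\frac\ell d+2b+2\epsilon,\ \frac\ell d+1-2\epsilon\Big].$$
This union has measure $\min\{1,d(1-2b-4\epsilon)\}$, which is also the logarithmic density of those $n$. Letting $b\downarrow\beta$ and $\epsilon\downarrow0$ gives the upper bound for every $K$.

If $d(1-2\beta)>1$, we can fix $b$ and $\epsilon$ so that the arcs cover the whole circle. Then $c_n\to0$. ∎

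### A1.6 Proof of Theorem 5

We use a smooth version of the scale function of Klass (1980). Let $Z=\sqrt{1+R^2}$, so that $\|X\|\le CZ$. Define
$$\Psi(x)=\mathbb E\frac{Z^2}{x(x+Z)},\qquad x>0 .$$
This function is smooth and decreases strictly from $\infty$ to $0$. Define $\kappa(t)$ by $\Psi(\kappa(t))=e^{-t}$. Differentiating,
$$(\log\kappa)'(t)=\frac1{1+\nu(t)},\qquad\nu(t)=e^t\,\mathbb E\frac{Z^2}{(\kappa(t)+Z)^2}\in(0,1).$$
In particular, $\kappa(t)e^{-t}$ is decreasing.

Since $x^2/(1+x)\le x^p$, we have $\Psi(x)\le\mathbb EZ^p/x^p$, and so $\log\kappa(t)\le(1-\beta)t+C$. It follows that $\int_0^T\nu/(1+\nu)\ge\beta T-C$. Fix $\epsilon\in(0,\beta)$ and let $\mathcal I=\{t\ge0:\nu(t)\ge\epsilon\}$. The integrand is at most $1/2$ on $\mathcal I$ and at most $\epsilon$ elsewhere. Thus
$$|\mathcal I\cap[0,T]|\ge2(\beta-\epsilon)T-C .\tag{6}$$

**The error.** Let $n=\lfloor e^t\rfloor$ and $\kappa=\kappa(t)$. The definition of $\Psi$ gives
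$$\mathbb EZ^2\mathbf 1\{Z\le\kappa\}\le2\kappa^2e^{-t},\qquad\mathbb EZ\mathbf 1\{Z>\kappa\}\le2\kappa e^{-t}.$$
Splitting $X$ according to these two events and centering each part shows that $\mathbb E\|U_m\|\le C\kappa$ for all $m\le n$. By Lemma 1 and $n/|\mathcal D_k|=O_P(1)$,
$$\max_k\|\widehat\theta_k-\theta^*\|=O_P\big(\kappa(t)e^{-t}\big).\tag{7}$$

**The penalty.** Fix $1<\lambda_0<\lambda_1<1/(2w)$, and let $\mathcal B=\bigcup_{t_0\in\mathcal I}[\lambda_0t_0,\lambda_1t_0]$. Let $t\to\infty$ within $\mathcal B$, and choose a corresponding $t_0$.

The variable $W=Z^2/(\kappa(t_0)+Z)^2$ lies in $[0,1]$ and has mean at least $\epsilon e^{-t_0}$. Also $ne^{-t_0}\to\infty$. By Chebyshev's inequality, every fold average of $W$ exceeds $\epsilon e^{-t_0}/2$ with probability tending to one. Since $Z^2\ge\kappa(t_0)^2W$, on this event
$$\widehat\sigma\,n^{-w}\ \ge\ \sqrt{\epsilon/2}\;\kappa(t_0)e^{-t_0/2-wt}\ \ge\ \sqrt{\epsilon/2}\;\kappa(t)e^{-t}\exp\Big\{\Big(\frac1{2\lambda_1}-w\Big)t\Big\}.$$
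The last factor diverges, so this dominates (7). Bounded features give $\widehat\Lambda\preceq CI$. Therefore, at every $(s,a)$,
$$|\widehat Q-Q^\pi|(s,a)\le C\{\phi(s,a)^\top\widehat\Lambda^{-1}\phi(s,a)\}^{1/2}\max_k\|\widehat\theta_k-\theta^*\| .$$
We conclude that $c_{\lfloor e^t\rfloor}\to1$ as $t\to\infty$ within $\mathcal B$.

**The density of $\mathcal B$.** If $T\notin\mathcal B$, then $\mathcal I$ misses $[T/\lambda_1,T/\lambda_0]$. Since $\lambda_1\mathcal I\subset\mathcal B$, (6) gives
$$|\mathcal B\cap[0,T]|\ge\lambda_1|\mathcal I\cap[0,T/\lambda_1]|=\lambda_1|\mathcal I\cap[0,T/\lambda_0]|\ge\rho T-C,$$
where $\rho=2(\beta-\epsilon)\lambda_1/\lambda_0$.

For general $T$, let $T'$ be the supremum of $[0,T]\setminus\mathcal B$, or zero if that set is empty. The bound holds at $T'$ by continuity, and $(T',T]\subset\mathcal B$. So $|\mathcal B\cap[0,T]|\ge\min(1,\rho)T-C$, and $\mathrm{LC}\ge\min(1,\rho)$. Letting $\epsilon\downarrow0$, $\lambda_0\downarrow1$ and $\lambda_1\uparrow1/(2w)$ gives $\rho\to\beta/w$. ∎
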